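\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BR}{\mathrm{BR}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}

\title{Fictitious Play for Mean Field Games:\\ A Derivative-Free Analysis in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Perrin \textit{et al.} that, along continuous time Fictitious Play in a finite monotone Mean Field Game, the exploitability is a strong Lyapunov function and decays as $O(\frac1t)$. Earlier proofs differentiate the exploitability by means of an envelope theorem. Ours compares two times, applies the monotonicity inequality once, and takes no derivative. As a result the reward only has to be continuous, and an example shows that this requirement cannot simply be dropped. The same argument covers finite common noise and $\gamma$-discounted games.
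\end{abstract}

\section{Introduction}

Fictitious Play is one of the oldest learning rules in game theory \cite{brown,robinson}: at every moment, play a best response to the average of the past. Its continuous time version converges at rate $O(\frac1t)$ in two-player zero-sum games \cite{harris}. Mean Field Games (MFGs) \cite{lasry,huang} describe a continuum of identical players who interact through their distribution. For finite MFGs satisfying the Lasry--Lions monotonicity condition, Perrin \textit{et al.} \cite[Theorem 1]{perrin} showed that the exploitability $\phi$ obeys $\frac{d}{dt}\phi\le-\frac1t\phi$, which gives the same rate.

All the proofs of this inequality that we know, for MFGs or for monotone games in general, differentiate $\phi$ along the trajectory \cite{perrin,hs,hlms,hough,harks}. The formal computation is short, but $\phi$ is a maximum whose maximizer jumps and need not be unique. A complete proof along these lines has five parts. One shows that $\phi$ is locally Lipschitz, and invokes its differentiability almost everywhere. An envelope theorem then identifies the derivative in the presence of ties. Monotonicity is converted into a sign condition on the Jacobian of the reward. Finally, the resulting almost everywhere inequality is integrated by absolute continuity.

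We show that none of these steps is needed. In a finite game, all the best responses played shortly before time $t$ are exact best responses at time $t$. Hence, for $s$ slightly smaller than $t$, monotonicity between the times $s$ and $t$ directly yields $t\phi(t)\le s\phi(s)$, with no error term. Our contributions are the following: (1) a self-contained proof of the theorem, whose only outside ingredient is that a bounded polyhedron is the convex hull of finitely many vertices; (2) the replacement of differentiability of the reward by continuity; and (3) a single argument for the finite horizon, common noise and $\gamma$-discounted settings.

\section{Background on Finite Horizon Mean Field Games}

The setting is that of \cite{perrin}. We are given finite sets $\X$ of states and $\A$ of actions, a horizon $N$, an initial distribution $\mu_0$, a transition kernel $p(x'|x,a)$, and a reward $r(x,a,\mu)$ depending on a distribution $\mu$ over $\X$. A policy is a sequence $\pi=(\pi_n(a|x))_{0\le n\le N}$ of randomized decision rules.

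\medskip\noindent\textbf{Distribution induced by a policy:} The flow $\mu^\pi$ solves the forward equation
\[
\mu_0^\pi=\mu_0,\qquad \mu^\pi_{n+1}(x')=\sum_{x,a}p(x'|x,a)\,\pi_n(a|x)\,\mu^\pi_n(x).
\]

\noindent\textbf{Best response:} Against a population flow $\mu=(\mu_n)_n$, the policy $\pi$ earns the expected total reward
\[
J(\pi,\mu)=\sum_{n=0}^N\sum_{x,a}\mu_n^\pi(x)\,\pi_n(a|x)\,r(x,a,\mu_n).
\]
A best response against $\mu$ is any maximizer of $J(\cdot,\mu)$.

\medskip\noindent\textbf{Exploitability:} We set $\phi(\pi)=\max_{\pi'}J(\pi',\mu^\pi)-J(\pi,\mu^\pi)$. This quantity is nonnegative and vanishes exactly at Nash equilibria.

\medskip\noindent\textbf{Monotone games:} The game is monotone if $r(x,a,\mu)=\tilde r(x,a)+\bar r(x,\mu)$ and
\begin{equation}\label{eq:LL}
\sum_x\big(\bar r(x,\mu)-\bar r(x,\mu')\big)\big(\mu(x)-\mu'(x)\big)\le0\qquad\text{for all }\mu,\mu'.
\end{equation}

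\section{Continuous Time Fictitious Play in Mean Field Games}\label{sec:fp}

We use the integral form of the process given in \cite{perrin}. Let $(\pi^{\BR,u})_{u\ge0}$ be a measurable family of policies, with induced flows $\mu^{\BR,u}$. For $t\ge1$, the average flow and the average policy are defined by
\begin{equation}\label{eq:fp}
\bar\mu^t_n(x)=\frac1t\int_0^t\mu_n^{\BR,u}(x)\,du,\qquad
\bar\mu^t_n(x)\,\bar\pi_n^t(a|x)=\frac1t\int_0^t\mu_n^{\BR,u}(x)\,\pi_n^{\BR,u}(a|x)\,du,
\end{equation}
where $\bar\pi_n^t(\cdot|x)$ is arbitrary if $\bar\mu_n^t(x)=0$. The family is a \emph{Fictitious Play process} if $\pi^{\BR,u}$ is a best response against $\bar\mu^u$ for almost every $u\ge1$. The policies played before time $1$ are arbitrary. Best responses may be randomized, may break ties in any way, and may switch infinitely often.

\begin{theorem}\label{thm:main}
Consider a Fictitious Play process in a monotone MFG, and suppose that the maps $t\mapsto\bar r(x,\bar\mu_n^t)$ are continuous on $[1,\infty)$, as is the case whenever $\bar r$ is continuous. Then $t\,\phi(\bar\pi^t)$ is nonincreasing on $[1,\infty)$. Consequently, for every $t\ge1$,
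\[
\limsup_{t'\to t}\frac{\phi(\bar\pi^{t'})-\phi(\bar\pi^t)}{t'-t}\le-\frac1t\,\phi(\bar\pi^t)
\qquad\text{and}\qquad
\phi(\bar\pi^t)\le\frac{\phi(\bar\pi^1)}{t}.
\]
In particular, $\frac{d}{dt}\phi(\bar\pi^t)\le-\frac1t\phi(\bar\pi^t)$ wherever the derivative exists.
\end{theorem}

This contains \cite[Theorem 1]{perrin}. That statement lists no regularity hypothesis, but its proof differentiates $\bar r$ along the trajectory, which requires more than we assume. Section~\ref{sec:ex} shows that some regularity is indispensable, and that $\frac{d}{dt}\phi(\bar\pi^t)$ need not exist at every $t$.

The full proof is in Appendix~\ref{app:main}, and its mechanism is as follows. Let $m_t$ be the average state-action distribution at time $t$, and $f_t$ the vector of rewards it generates. Let $\beta$ be the mean of the best responses played during $[s,t]$. Averaging gives $t(\beta-m_t)=s(\beta-m_s)$, and this vector $w$ is a positive multiple of $m_t-m_s$. For $s$ close to $t$,
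\[
t\,\phi(\bar\pi^t)=\ip{f_t}{w}\le\ip{f_s}{w}\le s\,\phi(\bar\pi^s).
\]
The three relations say that $\beta$ is optimal at time $t$, that the game is monotone, and that $\beta$ is feasible at time $s$.

\section{Examples in the Finite Horizon Case}\label{sec:ex}

\textbf{Environment:} In the first three examples, $N=1$, $\A=\X$, $\tilde r=0$, and action $a$ leads to state $a$. The reward at step $0$ does not depend on the policy. Writing $\nu^t=\bar\mu_1^t$, we therefore have
\[
\phi(\bar\pi^t)=\max_x\bar r(x,\nu^t)-\sum_x\nu^t(x)\,\bar r(x,\nu^t).
\]
Before time $1$, everybody goes to state $2$. As long as everybody goes to state $1$ afterwards, $\nu^t(1)=1-\frac1t$ and $\nu^t(2)=\frac1t$.

\medskip\noindent\textbf{The rate is attained:} With $\X=\{1,2\}$ and $\bar r(\cdot,\mu)=(1,0)$, we get $\phi(\bar\pi^t)=\frac1t$.

\medskip\noindent\textbf{The exploitability has corners:} Take $\X=\{1,2\}$ and $\bar r(x,\mu)=-\mu(x)$. Go to state $1$ until time $2$, and choose uniformly afterwards. This is a Fictitious Play process, and $\phi(\bar\pi^t)=\max(2-t,0)/t^2$ is not differentiable at $t=2$.

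\medskip\noindent\textbf{Monotonicity alone is not enough:} Take $\X=\{1,2,3\}$ and $\bar r(\cdot,\mu)=(1,0,c(\mu))$, where $c(\mu)=2$ if $\mu=(1-\frac1k,\frac1k,0)$ for some integer $k\ge1$, and $c(\mu)=0$ otherwise. Condition \eqref{eq:LL} holds, because $\mu(3)>\mu'(3)$ forces $c(\mu)=0\le c(\mu')$. Go to state $3$ at integer times $t\geq1$ and to state $1$ at all other times $t\ge1$. The integers do not affect the integrals in \eqref{eq:fp}, so each of these choices is a best response. Yet $\phi(\bar\pi^k)=1+\frac1k$ for every integer $k\ge1$.

\medskip\noindent\textbf{Logarithmic crowd aversion is covered:} The beach bar process of \cite{perrin} has a term $-\log\mu(x)$ in its reward. Pairs $(n,x)$ that no policy can reach carry no mass and may be deleted from all sums. If the initial policy gives positive probability to every action, the remaining pairs satisfy $\bar\mu_n^t(x)\ge\bar\mu_n^1(x)/t>0$. The reward is then continuous along the trajectory, and Theorem~\ref{thm:main} applies.

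\section{Finite Horizon Mean Field Games with Common Noise}

Suppose now that all players are affected by a common noise $\xi_0,\dots,\xi_N$, which we take to have finitely many values. We write $\Xi=(\xi_0,\dots,\xi_{n-1})$ for a history, $\Xi.\xi$ for its extension by $\xi$, and $P$ for the probability of a history. Policies $\pi_n(a|x,\Xi)$ and flows $\mu_n(x|\Xi)$ depend on the history. With $\mu_0^\pi=\mu_0$, the forward equation and the return become
\begin{align*}
\mu^\pi_{n+1}(x'|\Xi.\xi)&=\sum_{x,a}p(x'|x,a,\xi)\,\pi_n(a|x,\Xi)\,\mu_n^\pi(x|\Xi),\\
J(\pi,\mu)&=\sum_{n=0}^N\sum_{|\Xi|=n}\sum_\xi P(\Xi.\xi)\sum_{x,a}\mu_n^\pi(x|\Xi)\,\pi_n(a|x,\Xi)\,r\big(x,a,\mu_n(\cdot|\Xi),\xi\big).
\end{align*}
The game is monotone if $r(\cdot,\cdot,\cdot,\xi)$ is monotone for each $\xi$. Exploitability is defined as before, and Fictitious Play applies \eqref{eq:fp} to each history separately.

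\begin{theorem}\label{thm:noise}
In a monotone MFG with common noise, the conclusions of Theorem~\ref{thm:main} hold for every Fictitious Play process along which the rewards are continuous in $t$.
\end{theorem}

This is the counterpart of \cite[Theorem 2]{perrin}. It is proved in Appendix~\ref{app:noise}. Appendix~\ref{app:gamma} treats the $\gamma$-discounted case.

\section{Related Work}

\textbf{Lyapunov analysis of best response dynamics:} After the time change $t=e^\tau$, Fictitious Play becomes the best response dynamics. The decay of the gap goes back to the zero-sum case \cite{harris,hsorin}. Hofbauer and Sandholm \cite{hs} proved it for $C^1$ monotone (``stable'') population games, so the Lyapunov function used here is classical. The shortest earlier derivation we know is the envelope computation in \cite[Theorem 4.1]{hlms}. Versions for variational inequalities appear in \cite{chen} and \cite[Lemma 2]{hough}, and \cite[Appendix A.1]{harks} spells out the treatment of ties. The results in \cite{hlms,hough,harks} assume a $C^1$ operator. In exchange, the envelope method applies to any compact convex set, whereas our argument uses the finiteness of the game.

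\medskip\noindent\textbf{Origin of the ingredients:} The linear description of policies by occupation measures is standard \cite{puterman}, and it has been used for monotone MFGs in \cite[Appendix C]{perolat} and \cite{aydin}. The local inclusion of best response sets is the familiar upper semicontinuity of best responses in finite games. It is used near an equilibrium in \cite[Lemma 2]{harks}, and a related intuition is given for continuous Fictitious Play in \cite[Section 3.2]{vz}. The closest precedent we know for a comparison of two times is the improvement principle of Monderer and Sela \cite{ms}, in the form given by Viossat \cite[Lemma 4.2]{viossat}. It concerns linear payoffs and a straight piece of the trajectory, and serves to determine which strategy is played next. What we have not found in earlier work is the use of the mean best response over a short past interval to get an exact Lyapunov inequality from monotonicity, or the resulting theorem for continuous rewards.

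\medskip\noindent\textbf{Discrete time:} Fictitious Play was introduced in MFGs in \cite{ch}. We make no claim about the rate of the discrete algorithm, which can be an arbitrarily slow power of the number of steps even in zero-sum games \cite{alw}.

\section{Conclusion}

The $O(\frac1t)$ rate of continuous time Fictitious Play in finite monotone MFGs follows from an averaging identity, the local stability of best responses, and one use of monotonicity. Smoothness of the reward plays no role. The dynamics of the game enter only through the fact that occupation measures form a polytope, which is why one proof serves for all three settings.

\section*{Broader Impact}

This work is theoretical. It extends an existing guarantee to nonsmooth congestion costs, such as those with capacity thresholds.

\appendix

\section{Continuous Time Fictitious Play in Finite Horizon}\label{app:main}

We prove two properties and then deduce Theorem~\ref{thm:main}. The first is the whole convergence argument. The second translates the MFG into its language. A polytope is the convex hull of finitely many points, its vertices.

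\begin{property}\label{prop:core}
Let $K\subset\mathbb R^d$ be a polytope, let $b:[0,\infty)\to K$ be measurable, and put $m_t=\frac1t\int_0^tb_u\,du$. Let $f:[1,\infty)\to\mathbb R^d$ be continuous, and let $B_t$ be the set of maximizers of $\ip{f_t}{\cdot}$ on $K$. Assume that
\begin{enumerate}
\item[(i)] $b_u\in B_u$ for almost every $u\ge1$;
\item[(ii)] $\ip{f_t-f_s}{m_t-m_s}\le0$ for all $t>s\ge1$.
\end{enumerate}
Then $g(t)=t\max_{\rho\in K}\ip{f_t}{\rho-m_t}$ is nonincreasing on $[1,\infty)$.
\end{property}

\begin{proof}
The function $g$ is continuous, being a maximum of continuous functions indexed by the vertices. Suppose that $g(t_0)<g(t_1)$ with $1\le t_0<t_1$, and let $t$ be the first time in $[t_0,t_1]$ at which $g\ge g(t_1)$. Then $t>t_0$, and $g(s)<g(t)$ for all $s\in[t_0,t)$.

A vertex that is strictly worse than another one for $f_t$ remains so for $f_u$ when $u$ is close to $t$. There are finitely many vertices, and each $B_u$ is the convex hull of the vertices it contains. We can therefore pick $s\in[t_0,t)$ such that $B_u\subseteq B_t$ for all $u\in[s,t]$. By (i), the mean $\beta=\frac1{t-s}\int_s^tb_u\,du$ belongs to $B_t$.

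Since $t\,m_t=s\,m_s+(t-s)\beta$, we may set
\[
w=t(\beta-m_t)=s(\beta-m_s),\qquad\text{so that}\qquad m_t-m_s=\Big(\frac1s-\frac1t\Big)w.
\]
Using in turn $\beta\in B_t$, assumption (ii) and $\beta\in K$, we get
\[
g(t)=\ip{f_t}{w}\le\ip{f_s}{w}\le g(s),
\]
a contradiction.
\end{proof}

The occupation measure of a policy $\pi$ is the vector $\rho^\pi_n(x,a)=\mu_n^\pi(x)\pi_n(a|x)$. Let $b_u$ be the occupation measure of $\pi^{\BR,u}$, and let $m_t=\frac1t\int_0^tb_u\,du$.

\begin{property}\label{prop:occ}
The occupation measures form a polytope $K$. Moreover, $\mu^{\bar\pi^t}=\bar\mu^t$ and $\rho^{\bar\pi^t}=m_t$.
\end{property}

\begin{proof}
Let $K$ be the set of vectors $\rho\ge0$ such that
\begin{equation}\label{eq:flow}
\sum_a\rho_0(x,a)=\mu_0(x),\qquad\sum_a\rho_{n+1}(x',a)=\sum_{x,a}p(x'|x,a)\,\rho_n(x,a)\quad(n<N).
\end{equation}
Every $\rho^\pi$ lies in $K$. Conversely, take $\rho\in K$, put $\nu_n(x)=\sum_a\rho_n(x,a)$, and let $\pi$ be any policy with $\rho_n(x,a)=\nu_n(x)\pi_n(a|x)$. Then \eqref{eq:flow} is the forward equation of $\pi$, so $\nu=\mu^\pi$ and $\rho=\rho^\pi$. Thus $K$ is the set of occupation measures. It is a bounded polyhedron, hence a polytope. Finally, $m_t\in K$ by convexity, and \eqref{eq:fp} says that the converse just proved applies to $\rho=m_t$ with $\nu=\bar\mu^t$ and $\pi=\bar\pi^t$.
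\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $f_t(n,x,a)=r(x,a,\bar\mu_n^t)$. This vector is continuous in $t$, and $J(\pi,\bar\mu^t)=\ip{f_t}{\rho^\pi}$ for every $\pi$. By Property~\ref{prop:occ}, we have $t\,\phi(\bar\pi^t)=g(t)$, and (i) is the definition of Fictitious Play. Since $\tilde r$ cancels in $f_t-f_s$,
\[
\ip{f_t-f_s}{m_t-m_s}=\sum_{n,x}\big(\bar r(x,\bar\mu_n^t)-\bar r(x,\bar\mu_n^s)\big)\big(\bar\mu_n^t(x)-\bar\mu_n^s(x)\big),
\]
so (ii) follows from \eqref{eq:LL}. By Property~\ref{prop:core}, $t\,\phi(\bar\pi^t)$ is nonincreasing, and in particular it is at most $\phi(\bar\pi^1)$. For $t'\ne t$, the inequality $\frac{g(t')-g(t)}{t'-t}\le0$ reads
\[
\frac{\phi(\bar\pi^{t'})-\phi(\bar\pi^t)}{t'-t}\le-\frac1{t'}\,\phi(\bar\pi^t),
\]
and it remains to let $t'\to t$.
\end{proof}

\section{Continuous Time Fictitious Play in Finite Horizon with Common Noise}\label{app:noise}

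\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The occupation measure $\rho_n^\pi(x,a|\Xi)=\mu_n^\pi(x|\Xi)\pi_n(a|x,\Xi)$ still has finitely many coordinates. Replace the second constraint in \eqref{eq:flow} by
\[
\sum_a\rho_{n+1}(x',a|\Xi.\xi)=\sum_{x,a}p(x'|x,a,\xi)\,\rho_n(x,a|\Xi).
\]
This is again the forward equation of any policy obtained by normalizing $\rho$, so Property~\ref{prop:occ} holds with the same proof. Put
\[
f_t(n,\Xi,x,a)=\sum_\xi P(\Xi.\xi)\,r\big(x,a,\bar\mu_n^t(\cdot|\Xi),\xi\big).
\]
Then $J(\pi,\bar\mu^t)=\ip{f_t}{\rho^\pi}$, which gives (i) and $t\,\phi(\bar\pi^t)=g(t)$. Condition (ii) is the sum over $(n,\Xi,\xi)$ of the inequalities \eqref{eq:LL}, with weights $P(\Xi.\xi)\ge0$. Property~\ref{prop:core} applies, and we conclude as for Theorem~\ref{thm:main}.
\end{proof}

\section{Continuous Time Fictitious Play: the $\gamma$-discounted case}\label{app:gamma}

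Let $0\le\gamma<1$. As in \cite[Appendix C]{perrin}, policies are stationary, and the population is described by the discounted occupancy $\mu^\pi$. It is the unique solution of
\begin{equation}\label{eq:disc}
\mu^\pi(x')=\mu_0(x')+\gamma\sum_{x,a}p(x'|x,a)\,\pi(a|x)\,\mu^\pi(x).
\end{equation}
The return is $J(\pi,\mu)=\sum_{x,a}\mu^\pi(x)\pi(a|x)r(x,a,\mu)$. Condition \eqref{eq:LL} is imposed on discounted occupancies, and Fictitious Play is given by \eqref{eq:fp} without the index $n$.

\begin{property}
In a monotone $\gamma$-discounted MFG, the conclusions of Theorem~\ref{thm:main} hold for every Fictitious Play process along which the rewards are continuous in $t$.
\end{property}

\begin{proof}
Let $K$ be the set of $\rho\ge0$ with $\sum_a\rho(x',a)=\mu_0(x')+\gamma\sum_{x,a}p(x'|x,a)\rho(x,a)$ for all $x'$. Summing over $x'$ shows that each $\rho\in K$ has mass $1/(1-\gamma)$, so $K$ is a polytope. If $\rho\in K$ is written as $\rho(x,a)=\nu(x)\pi(a|x)$, then $\nu$ solves \eqref{eq:disc}, whence $\nu=\mu^\pi$. So Property~\ref{prop:occ} holds, and the proof of Theorem~\ref{thm:main} applies with $f_t(x,a)=r(x,a,\bar\mu^t)$.
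\end{proof}

\end{document}
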